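\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Hel}{\mathrm{H}}
\newcommand{\Poi}{\mathsf{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{Quantum certification of a set of mixed states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Pc$ be a known set of $m$ states of rank at most $r$ in dimension $d$, and put $L=\min\{1+\ln m,\,rd\}$.
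We give a tester that decides whether an arbitrary unknown state belongs to $\Pc$ or is $\eps$-far from it in trace distance, using $O\big((r+L)\eps^{-2}+(rL)^{2/3}\eps^{-4/3}\big)$ copies.
The finite-set theorems of Xie and of Harrow, Lin and Montanaro concern pure states, and known techniques give the product $O(rL\eps^{-2})$ for mixed states.
We prove that the first term of our bound is necessary, and that the second is necessary up to a factor $O(\ln^2(2r))$.
In particular, a set of $2^{\sqrt d}$ arbitrary states can be certified with the $O(d\eps^{-2})$ copies that a single state already requires.
For $2^d$ states and small constant $\eps$, the worst-case cost is $d^{4/3}$ up to logarithmic factors.
\end{abstract}

\section{Introduction and previous work}\label{sec1}

A source of quantum states is often allowed to have any one of many outputs, for example any codeword of a code after it has passed through a known noisy channel.
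One can check such a source by tomography, with $O(d^2/\eps^2)$ copies in dimension $d$ \cite{HHJWY,OW16}.
Certification asks only whether the output is on the list of allowed states, and the question is how much cheaper this is.
The survey \cite{MdW} describes the area.

We use the following setting.
The trace distance is $\D(\rho,\sigma):=\frac12\|\rho-\sigma\|_1$.
A tester for a known finite set $\Pc$ of states on $\Cb^d$ measures $n$ copies of an unknown state $\rho$ jointly, and must satisfy two conditions:

(1) (Completeness) it accepts every $\rho\in\Pc$ with probability at least $2/3$;

(2) (Soundness) it accepts every $\rho$ with $\D(\rho,\Pc)\ge\eps$ with probability at most $1/3$.

\noindent
Nothing is assumed about the rank of $\rho$.
Let $N(d,r,m,\eps)$ be the least $n$ that suffices for every set of at most $m$ states of rank at most $r$.
Throughout, $d\ge2$, $1\le r\le d$ and
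\[
L:=\min\{1+\ln m,\ rd\}.
\]

The case of one target is settled.
B\u{a}descu, O'Donnell and Wright \cite{BOW} certify a state of rank $r$ with $O(r/\eps^2)$ copies.
O'Donnell and Wright \cite{OW15} proved that the maximally mixed state on $\Cb^r$, $r\ge2$, needs $\Omega(r/\eps^2)$ copies.

For sets, the known theorems are about pure states.
Wang \cite{Wang} gave a tester whose cost depends on the minimum distance within $\Pc$.
The first of the two main results of Xie \cite{Xie} is the bound $O(\eps^{-4}\ln m)$, free of this parameter.
The best bound is $O(\eps^{-2}\ln m)$, due to Harrow, Lin and Montanaro \cite{HLM}.
For mixed states, \cite{Xie} states the bound $O(\eps^{-2}m)$ in Hilbert--Schmidt distance.
In trace distance one can amplify the test of \cite{BOW} for each member of $\Pc$ to error $O(1/m)$ and apply the quantum OR bound of \cite{HLM}.
This costs $O(r\eps^{-2}\ln m)$ copies, and apart from tomography it is the best general bound that we know from the literature.

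We show that the rank and the logarithm of the size need not be multiplied.
For absolute constants $c,C,\eps_0>0$ and all $\eps\le\eps_0$,
\begin{equation}\label{main}
c\left(\frac{r+L}{\eps^2}+\frac{(rL)^{2/3}}{\eps^{4/3}\ln^2(2r)}\right)
\le N(d,r,m,\eps)\le
C\left(\frac{r+L}{\eps^2}+\frac{(rL)^{2/3}}{\eps^{4/3}}\right).
\end{equation}
The upper bound contains the bound of \cite{HLM} at $r=1$ and that of \cite{BOW} at $m=1$.
The term with exponent $2/3$ is invisible in both of those cases, but the lower bound shows that it belongs to the problem.

Our tester has two-sided error.
The theorem in \cite{Xie} also asserts perfect completeness, but this cannot be achieved with $O(\eps^{-4}\ln m)$ copies, even for qubits.
Indeed, take the states $(\ket0+z\ket1)/\sqrt2$ for $m$ values of $z$ on the right half of the unit circle.
If $Q$ is the rejection operator of a tester that never rejects them, then $Q(\ket0+z\ket1)^{\otimes n}$ is a polynomial in $z$ of degree at most $n$ with $m$ zeros.
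For $n<m$ it vanishes identically, so the far state with $z=-1$ is accepted as well.

The tester first selects a candidate and then certifies it tolerantly, as Acharya, Daskalakis and Kamath \cite{ADK} do for classical distributions.
We carry out both steps in the quantum Hellinger distance.
Quantum hypothesis selection was studied by B\u{a}descu and O'Donnell \cite{BO}, in trace distance and without assuming $\rho\in\Pc$.
We use that assumption to obtain a cost linear in $\ln m$.
The argument combines the chain-rule method of Yang and Barron \cite{YB} with the measurement of Beigi and Tomamichel \cite{BT}.
For the second step we bound the mean and variance of an observable, as in \cite{BOW}.
Our observable is built from a non-unitary version of the products of partial swaps of Lloyd, Mohseni and Rebentrost \cite{LMR}.
The lower bounds draw on the second-moment method of \cite{OW15}, on classical moment matching \cite{WY,CJKL}, and on random covering in the spirit of \cite{AW}.
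In particular, \cite{CJKL} determines the classical price of tolerance up to logarithms.

The second subject of \cite{Xie}, unitary channels, is not pursued here; see \cite{JO,CWZ} for later work on it.
Section~\ref{sec2} collects the standard facts that we need.
Section~\ref{sec3} proves the upper bound in \eqref{main}, and Section~\ref{sec4} proves the lower bound.
Section~\ref{sec5} discusses what remains open.

\section{Review on distances, entropy and completely positive maps}\label{sec2}

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Hilbert--Schmidt and operator norms.
The quantum Hellinger distance is
\[
\Hel(\rho,\sigma):=\|\sqrt\rho-\sqrt\sigma\|_2 .
\]
It satisfies $\Hel^2\le2(1-\mathrm F^2)$, where $\mathrm F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$.
Let $\rho=\sum_ap_a\ket{u_a}\bra{u_a}$ and $\sigma=\sum_bq_b\ket{v_b}\bra{v_b}$ in orthonormal bases, and put $w_{ab}=|\langle u_a|v_b\rangle|^2$.
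For every real function $g$,
\begin{equation}\label{ns}
\|g(\rho)-g(\sigma)\|_2^2=\sum_{a,b}w_{ab}\,\big(g(p_a)-g(q_b)\big)^2 .
\end{equation}

For $Y\ge0$ let $S(Y)=-\tr Y\ln Y$.
The Holevo quantity $S(\sum_i\pi_i\rho_i)-\sum_i\pi_iS(\rho_i)$ of an ensemble of $m$ states is at most $\ln m$, and it is jointly convex in the states.
For positive definite $Y$ and Hermitian $V$, define
\begin{equation}\label{hess}
\gamma_Y(V):=-\frac{\mathrm d^2}{\mathrm du^2}S(Y+uV)\Big|_{u=0}
=\int_0^\infty\tr\big[V(Y+zI)^{-1}V(Y+zI)^{-1}\big]\dd z .
\end{equation}
In an eigenbasis of $Y$, with eigenvalues $y_a$, this equals $\sum_{a,b}|V_{ab}|^2\int_0^1(sy_a+(1-s)y_b)^{-1}\dd s$.
Put $\|A\|_{Y,s}^2:=s\tr(A^\dagger YA)+(1-s)\tr(AYA^\dagger)$.
Maximizing entry by entry gives the variational formula
\begin{equation}\label{var}
\gamma_Y(V)=\int_0^1\max_A\Big\{2\operatorname{Re}\tr(A^\dagger V)-\|A\|_{Y,s}^2\Big\}\dd s ,
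\end{equation}
which is familiar from the theory of monotone metrics \cite{LR}.

For linear maps on $d\times d$ matrices, $\Phi\preceq\Phi'$ means that $\Phi'-\Phi$ is completely positive.
This order is preserved by composition with a completely positive map on either side.
The trace of $\Phi$ as a linear map is $\Tr\Phi=\sum_{a,b}\bra a\Phi(\ket a\bra b)\ket b$.
A map with Kraus operators $K_j$ has trace $\sum_j|\tr K_j|^2\ge0$, so $\Tr$ is monotone for $\preceq$.
The map $X\mapsto\tr(MX)M'$ has trace $\tr(MM')$ and Choi matrix $M^{\mathsf T}\otimes M'$.

Finally, for sets with $1+\ln m>rd$ we use the following tomography theorem \cite{PSTW}.
From $O(rd/\eta)$ copies of a state $\rho$ of rank at most $r$, one can compute a state $\hat\rho$ such that $\mathrm F(\rho,\hat\rho)^2\ge1-\eta$ with probability at least $0.9$.

\section{Testing membership of a finite set of mixed states}\label{sec3}

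We begin with the selection step.
The idea is that some copy adds at most $(\ln m)/n$ to the Holevo quantity of the earlier copies, and that this increment controls the error of a measurement on those earlier copies.

\begin{lem}\label{select}
For any states $\rho_1,\dots,\rho_m$ and any $n\ge1$, there is a measurement on $n$ copies, with outcome $j\in\{1,\dots,m\}$, such that on every input $\rho_i^{\otimes n}$,
\[
\E\,\Hel(\rho_i,\rho_j)^2\le\frac{6\ln m}{n}.
\]
\end{lem}

\begin{proof}
The measurements with $m$ outcomes form a compact convex set.
By the minimax theorem it suffices to achieve the bound on average over an arbitrary prior $\pi$ on $i$.
Indices with $\pi_i=0$ are discarded.

Let $\chi_k$ be the Holevo quantity of the ensemble $\{\pi_i,\rho_i^{\otimes k}\}$.
Since $\chi_0=0$ and $\chi_n\le\ln m$, some $k<n$ has $\chi_{k+1}-\chi_k\le(\ln m)/n$.
Put $\omega_i=\rho_i^{\otimes k}$ and $\tau=\sum_i\pi_i\omega_i$, and restrict these operators to the support of $\tau$.
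We measure $k$ copies with the operators
\[
M_j=\pi_j\int_0^\infty(\tau+zI)^{-1}\omega_j(\tau+zI)^{-1}\dd z ,
\]
which are positive and sum to the identity.
The joint distribution $P_{ij}=\pi_i\tr(\omega_iM_j)$ is symmetric, so both of its marginals are $\pi$.
It remains to show
\begin{equation}\label{goal}
\sum_{i,j}P_{ij}\,\Hel(\rho_i,\rho_j)^2\le6(\chi_{k+1}-\chi_k).
\end{equation}

For $u\ge0$ define
\[
f(u)=S\Big(\sum_i\pi_i\,\omega_i\otimes(\rho_i+uI)\Big)-(1+ud)S(\tau)-\sum_i\pi_iS(\rho_i+uI).
\]
Then $f$ is continuous and $f(0)=\chi_{k+1}-\chi_k$.
With $\lambda=1+ud$, the number $f(u)/\lambda$ is the conditional mutual information $I(X;C|B)$ of the state
\[
\sum_i\pi_i\ket i\bra i_X\otimes(\omega_i)_B\otimes\big((\rho_i+uI)/\lambda\big)_C .
\]
It is nonnegative by strong subadditivity.
By subadditivity it is at most the Holevo quantity $I(X;C)$, which by convexity is at most $(\ln m)/\lambda$.
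Hence $0\le f\le\ln m$.

Fix $u>0$ and let $F_i=(\rho_i+uI)^{-1}$.
For positive definite matrices $W_i$ with $W_iF_i=F_iW_i$, set
\[
G(W)=\sum_i\pi_i\tr(W_iF_i^2)-\gamma_Y(V),\qquad
Y=\sum_i\pi_i\,\omega_i\otimes W_i,\quad V=\sum_i\pi_i\,\omega_i\otimes W_iF_i .
\]
Expanding the squares and using \eqref{var}, we find
\[
G(W)=\int_0^1\min_A\sum_i\pi_i\,\|A-I\otimes F_i\|^2_{\omega_i\otimes W_i,\,s}\dd s .
\]
Thus $G$ is monotone in the $W_i$.
For $W_i=\rho_i+uI$ we have $V=\tau\otimes I$ and $G(W)=f''(u)$.
For the smaller weights $W_i=uI$, Eq.~\eqref{hess} gives $\gamma_Y(V)=u\sum_{i,j}P_{ij}\tr(F_iF_j)$.
Therefore
\begin{equation}\label{second}
f''(u)\ge\frac u2\sum_{i,j}P_{ij}\,\big\|(\rho_i+uI)^{-1}-(\rho_j+uI)^{-1}\big\|_2^2 .
\end{equation}

In particular $f$ is convex, and since it is bounded, $f'\le0$.
Taylor's formula at $u_1$ then gives $f(u_0)\ge\int_{u_0}^{u_1}(u-u_0)f''(u)\dd u$ for $0<u_0<u_1$.
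Letting $u_0\to0$ and $u_1\to\infty$ yields $f(0)\ge\int_0^\infty uf''(u)\dd u$.
For $p>q\ge0$,
\[
\int_0^\infty u^2\Big(\frac1{p+u}-\frac1{q+u}\Big)^2\dd u
\ge(p-q)^2\int_0^\infty\frac{u^2\dd u}{(p+u)^4}
=\frac{(p-q)^2}{3p}\ge\frac{(\sqrt p-\sqrt q)^2}{3}.
\]
Together with \eqref{ns} and \eqref{second}, this proves \eqref{goal}.
\end{proof}

The selected state $\sigma$ must now be compared with $\rho$.
The Hilbert--Schmidt distance is unsuitable for this, because a perturbation of small weight and low rank can dominate it.
We replace it by a quantity that is less sensitive to large eigenvalues.
Let $n\ge2$, let $T\le\sqrt n$ be a power of two, and let $t$ range over $1,2,4,\dots,T$.
Define
\[
g_t(x)=\Big(1-\frac{tx}n\Big)^n,\qquad
J(\rho,\sigma)=\sum_t\frac1t\,\|g_t(\rho)-g_t(\sigma)\|_2^2 .
\]

\begin{lem}\label{compare}
If $\sigma$ has rank at most $r$ and $T\le r$, then every state $\rho$ satisfies
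\[
\frac{T}{45r}\,\D(\rho,\sigma)^2\le J(\rho,\sigma)\le8\,\Hel(\rho,\sigma)^2 .
\]
\end{lem}

\begin{proof}
By \eqref{ns}, $J=\sum_{a,b}w_{ab}\,\phi(p_a,q_b)$, where $\phi(p,q)=\sum_t(g_t(p)-g_t(q))^2/t$.
As $\phi$ is symmetric, consider $0\le q\le p\le1$.

For $0<x\le1$ we have $g_t'(x)^2/t\le te^{-tx}\le2\int_{t/2}^te^{-ux}\dd u$, so $\sum_tg_t'(x)^2/t\le2/x$.
Minkowski's inequality gives
\[
\sqrt{\phi(p,q)}\le\int_q^p\sqrt{2/x}\dd x=\sqrt8\,(\sqrt p-\sqrt q),
\]
which proves the upper bound.

For the lower bound, take the largest $t$ with $tp\le1$.
Either $t=T$ or $2tp>1$, so $t\ge1/(2(p+1/T))$.
On $[0,p]$ we have $|g_t'|\ge t(1-1/n)^{n-1}\ge t/e$.
Since $2e^2<15$,
\begin{equation}\label{philow}
\phi(p,q)\ge\frac{(p-q)^2}{15\,(p+q+1/T)} .
\end{equation}
Let $Q$ project onto the positive part of $\sigma-\rho$.
Its rank is at most $r$, and
\[
\D(\rho,\sigma)=\tr Q(\sigma-\rho)=\sum_{a,b}\bra{v_b}Q\ket{u_a}\langle u_a|v_b\rangle(q_b-p_a).
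\]
By the Cauchy--Schwarz inequality and \eqref{philow},
\[
\D(\rho,\sigma)^2\le15J\sum_{a,b}|\bra{v_b}Q\ket{u_a}|^2\Big(p_a+q_b+\frac1T\Big)
\le15J\Big(2+\frac rT\Big)\le\frac{45r}{T}J. \qedhere
\]
\end{proof}

Although $J$ has degree $2n$ in $\rho$, it has an unbiased estimator on $2n$ copies with a small variance bound that does not involve the dimension.

\begin{lem}\label{estimate}
For every state $\sigma$ there is an observable $Z$ on $2n$ copies such that, for every $\rho$, its outcome on $\rho^{\otimes2n}$ has mean $J=J(\rho,\sigma)$ and standard deviation at most $4\sqrt{TJ/n}+4T/n$.
\end{lem}

\begin{proof}
Introduce an auxiliary factor $\mathsf A=\Cb^d$, used only to write down $Z$.
Let $\mathsf S_j$ swap $\mathsf A$ with the $j$th copy.
For each $t$ put $s=t/n$ and
\[
C_t=(I-s\mathsf S_1)\cdots(I-s\mathsf S_n),\qquad C_t'=(I-s\mathsf S_{n+1})\cdots(I-s\mathsf S_{2n}).
\]
Regarding $d\times d$ matrices as operators on $\mathsf A$, define
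\[
Z_t=\tr_{\mathsf A}\big[(C_t-g_t(\sigma))(C_t'-g_t(\sigma))\big],\qquad
Z=\sum_t\frac{Z_t+Z_t^\dagger}{2t}.
\]
Averaging $\mathsf S_j$ over the state $\rho$ of the $j$th copy gives the matrix $\rho$ on $\mathsf A$.
Hence $C_t$ and $C_t'$ both average to $g_t(\rho)$.
Write $E=C_t-g_t(\rho)$, $E'=C_t'-g_t(\rho)$ and $\Delta_t=g_t(\rho)-g_t(\sigma)$.
Then
\begin{equation}\label{split}
Z_t-\|\Delta_t\|_2^2\,I=\tr_{\mathsf A}(\Delta_tE')+\tr_{\mathsf A}(E\Delta_t)+\tr_{\mathsf A}(EE').
\end{equation}
Each term on the right has mean zero, so $Z$ has mean $J$.

Let $\omega=\rho^{\otimes2n}$, and use the seminorm $\|O\|_\omega^2=\tr(O\omega O^\dagger)$ for operators on the copies.
To an operator $G$ on $\mathsf A$ and the copies, attach the completely positive map
\[
\Phi_G(X)=\tr_{\mathrm{copies}}\big[G(X\otimes\omega)G^\dagger\big].
\]
The definitions give $\|\tr_{\mathsf A}G\|_\omega^2=\Tr\Phi_G$.
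They also give $\Phi_{GG'}=\Phi_G\Phi_{G'}$ whenever $G$ and $G'$ involve disjoint sets of copies.

Put $\Lambda(X)=(I-s\rho)X(I-s\rho)$ and $\Rc(X)=\tr(X)\rho$.
For one factor of $C_t$,
\[
\Phi_{I-s\mathsf S_j}(X)=X-s(\rho X+X\rho)+s^2\tr(X)\rho=\Lambda(X)+s^2\Rc(X)-s^2\rho X\rho .
\]
Consequently
\[
\Phi_E=\Phi_{C_t}-\Lambda^n\preceq(\Lambda+s^2\Rc)^n-\Lambda^n .
\]
Expand the right side into words in $\Lambda$ and $\Rc$, each containing $\Rc$ at least once.
Neither map increases the trace of a positive matrix.
So every such word has the form $X\mapsto\tr(MX)\,\rho(I-s\rho)^{2j}$ with $0\le M\le I$ and $j\ge0$.
Its Choi matrix is at most $I\otimes\rho$, which means that the word is $\preceq\Rc$.
Since $ns^2=t^2/n\le1$, we obtain
\[
\Phi_E=\Phi_{E'}\preceq\big((1+s^2)^n-1\big)\Rc\preceq v\,\Rc,\qquad v:=2t^2/n .
\]

By monotonicity of $\Tr$, each of the first two terms in \eqref{split} has squared seminorm at most $v\tr(\rho\Delta_t^2)\le v\|\Delta_t\|_2^2$.
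The third has squared seminorm at most $v^2\Tr(\Rc^2)=v^2$.
Thus the left side of \eqref{split} has seminorm at most $2\sqrt v\,\|\Delta_t\|_2+v$.
The same holds with $Z_t^\dagger$ in place of $Z_t$, because $Z_t^\dagger$ is obtained from $Z_t$ by reversing the order of the copies.
Therefore
\[
\|Z-JI\|_\omega\le\sum_t\Big(\sqrt{8/n}\,\|\Delta_t\|_2+\frac{2t}n\Big)\le4\sqrt{TJ/n}+\frac{4T}n ,
\]
where we used $\sum_tt\le2T$ and $\sum_t\|\Delta_t\|_2\le\sqrt{2TJ}$.
\end{proof}

The last two lemmas give a tolerant test for one target.

\begin{thm}\label{tolerant}
Let $\sigma$ be a known state of rank at most $r$, let $0<\eps\le1$ and let $0\le\eta\le\eps^2/3000$.
There is a test that distinguishes $\Hel(\rho,\sigma)^2\le\eta$ from $\D(\rho,\sigma)\ge\eps$ with error probability at most $0.01$, using $O(r\eps^{-2}+r^2\eta^2\eps^{-4})$ copies of $\rho$.
\end{thm}

\begin{proof}
Take $n=\lceil\max\{5\cdot10^5\,r/\eps^2,\ (3000\,r\eta/\eps^2)^2\}\rceil$.
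Let $T$ be the largest power of two not exceeding $\min\{r,\sqrt n\}$, so that $T\ge1500\,r\eta/\eps^2$.
With $\theta=T\eps^2/(45r)$ we have $8\eta\le\theta/4$ and $T/n\le10^{-4}\theta$.
Measure the observable of Lemma~\ref{estimate}, and accept if the outcome is at most $\theta/2$.

If $\Hel(\rho,\sigma)^2\le\eta$, then $J\le\theta/4$ by Lemma~\ref{compare}.
The standard deviation is then at most $0.021\,\theta$, while an error requires a deviation of $\theta/4$.
If $\D(\rho,\sigma)\ge\eps$, then $J\ge\theta$.
The standard deviation is then at most $0.041J$, while an error requires a deviation of $J/2$.
In both cases Chebyshev's inequality bounds the error probability by $0.01$.
\end{proof}

\begin{thm}\label{upper}
Let $\Pc$ be a set of at most $m$ states of rank at most $r$ on $\Cb^d$, and let $0<\eps\le1$.
There is a tester that distinguishes $\rho\in\Pc$ from $\D(\rho,\Pc)\ge\eps$ using
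\[
O\left(\frac{r+L}{\eps^2}+\frac{(rL)^{2/3}}{\eps^{4/3}}\right)
\]
copies of $\rho$.
\end{thm}

\begin{proof}
Set $\eta=\min\{\eps^2/3000,\ (L\eps^4/r^2)^{1/3}\}$.
We first use $O(L/\eta)$ copies to select $\sigma\in\Pc$ so that, if $\rho\in\Pc$, then $\Hel(\rho,\sigma)^2\le\eta$ with probability at least $0.9$.
When $L=1+\ln m$, this follows from Lemma~\ref{select} and Markov's inequality.
When $L=rd$, run the tomography quoted in Section~\ref{sec2} with accuracy $\eta/8$, and take a member of $\Pc$ closest to the estimate in $\Hel$.
If that procedure returns no estimate, take any member.

Then apply Theorem~\ref{tolerant} to $\sigma$ on fresh copies.
A state in $\Pc$ is accepted with probability at least $0.9\cdot0.99$.
A state that is $\eps$-far from $\Pc$ is $\eps$-far from every possible $\sigma$, so it is accepted with probability at most $0.01$.
The number of copies is $O(L/\eta+r/\eps^2+r^2\eta^2/\eps^4)$, which is the stated bound.
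\end{proof}

For comparison, take $r=d$ and constant $\eps$.
For $m=2^{\sqrt d}$, the combination of \cite{BOW} and \cite{HLM} uses $O(d^{3/2})$ copies, and Theorem~\ref{upper} uses $O(d)$.
For $m=2^d$, that combination is no better than tomography, and Theorem~\ref{upper} uses $O(d^{4/3})$ copies.

\section{Lower bounds for testing membership}\label{sec4}

In this section $\eps\le\eps_0$, where $\eps_0$ is a sufficiently small absolute constant.
We already know that
\begin{equation}\label{single}
N(d,r,m,\eps)=\Omega(r/\eps^2).
\end{equation}
For $r\ge2$ this is the theorem of \cite{OW15} quoted in the introduction.
For $r=1$ it is the cost of distinguishing two pure states at distance $\eps$.

The hard sets for the other two terms are obtained by sampling from a larger ensemble.
The next lemma says how many samples are enough to imitate the ensemble.

\begin{lem}\label{sample}
Let $(\Gamma,\Gamma')$ be a random pair of operators, with $\Gamma'$ supported on a fixed subspace of dimension $D$.
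Suppose that $\E\|\Gamma-\Gamma'\|_1\le\alpha$ and $D\E\|\Gamma'\|_2^2\le\beta$.
Then there are values $\Gamma_1,\dots,\Gamma_m$ of $\Gamma$ such that
\[
\Big\|\frac1m\sum_i\Gamma_i-\E\Gamma\Big\|_1\le2\alpha+\sqrt{\beta/m}.
\]
\end{lem}

\begin{proof}
Draw $m$ independent pairs.
Replacing $\Gamma$ by $\Gamma'$ throughout changes the expectation of the left side by at most $2\alpha$.
On the fixed subspace $\|\cdot\|_1\le\sqrt D\,\|\cdot\|_2$, and independence gives $\E\|\frac1m\sum_i\Gamma_i'-\E\Gamma'\|_2^2\le\E\|\Gamma'\|_2^2/m$.
\end{proof}

\begin{prop}\label{entropyterm}
$N(d,r,m,\eps)=\Omega(L/\eps^2)$.
\end{prop}

\begin{proof}
By \eqref{single} we may assume that $L$ exceeds any fixed constant.
Put
\[
a=\min\{r,\lfloor d/2\rfloor,\lfloor\sqrt L\rfloor\},\qquad
b=\min\{\lfloor d/2\rfloor,\lfloor L/a\rfloor\},\qquad M=ab .
\]
Then $a\le b$, $a+b\le d$ and, since $L\le rd$, also $L/9\le M\le L$.
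Let $X$ be a uniformly random $b\times a$ sign matrix.
For an absolute constant $C_0$, we have $\|X\|\le C_0\sqrt b$ with probability at least $0.99$ \cite[Theorem~4.4.5]{Ver}.
With $\delta=4C_0\eps\le1/2$, define
\[
\Psi_X=\begin{pmatrix}\sqrt{(1-\delta^2)/a}\;I_a\\[2pt] \delta X/\sqrt M\end{pmatrix},\qquad
\rho_X=\Psi_X\Psi_X^\dagger .
\]
The state $\rho_X$ has rank $a\le r$, and $\Psi_X$, read as a unit vector, is a purification of it.

Let $\Gamma$ be the projector onto $\Psi_X^{\otimes n}$, and let $k=\lfloor M/200\rfloor$.
Consider the span of the symmetrized tensors in which at most $k$ factors lie in the $M$-dimensional lower block and the others equal the fixed upper block.
Its dimension is at most $\binom{M+k}{k}\le(201e)^{M/200}\le e^{M/30}$.
The weight of $\Psi_X^{\otimes n}$ outside it is $\Pr[\mathrm{Bin}(n,\delta^2)>k]\le200n\delta^2/M$.
So the compression $\Gamma'$ of $\Gamma$ to this subspace has $\|\Gamma-\Gamma'\|_1\le2\sqrt{200n\delta^2/M}$.

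Suppose $n\le cM/\delta^2$ for a small constant $c$.
Apply Lemma~\ref{sample} with $m'=\lfloor e^{M/16}\rfloor\le m$ samples, and take partial traces.
This gives $X_1,\dots,X_{m'}$ with
\begin{equation}\label{imitate}
\Big\|\frac1{m'}\sum_i\rho_{X_i}^{\otimes n}-\E\rho_X^{\otimes n}\Big\|_1\le0.1 .
\end{equation}
Let $\Pc=\{\rho_{X_i}\}$.

For a fresh $X$, Hoeffding's inequality gives $\Pr[\tr(X^{\mathsf T}X_i)>M/2]\le e^{-M/8}$.
So with probability at least $0.98$, we have $\|X\|\le C_0\sqrt b$ and $\tr(X^{\mathsf T}X_i)\le M/2$ for all $i$.
In that event, testing against the matrix $\left(\begin{smallmatrix}0&X^{\mathsf T}\\X&0\end{smallmatrix}\right)$ gives
\[
\D(\rho_X,\rho_{X_i})\ge\frac{\delta\sqrt{1-\delta^2}\,\big(M-\tr(X^{\mathsf T}X_i)\big)}{a\sqrt b\,\|X\|}\ge\frac{\delta}{4C_0}=\eps .
\]
An $n$-copy tester would accept the first mixture in \eqref{imitate} with probability at least $2/3$, and the second with probability at most $1/3+0.02$.
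This is impossible.
\end{proof}

For the last term we compare two unitarily invariant ensembles on $\Cb^r$.
In the first, the state differs from $I/r$ only through a few large eigenvalues of small total weight.
In the second, a constant fraction of the eigenvalues also move by a relative amount of order $\eps$.

It is convenient to use a Poisson number of copies.
Fix $n$ and put $\nu=8n/r$.
For a positive definite matrix $A$, define the state
\[
\Poi(A)=e^{-\nu\tr A}\bigoplus_{j\ge0}\frac{\nu^j}{j!}A^{\otimes j}.
\]
It consists of copies of $A/\tr A$, whose number is Poisson with mean $\nu\tr A$.
Let $h=\lfloor r/2\rfloor$.
For a finitely supported distribution $\mu$ on $(-1,\infty)$, define the random $r\times r$ matrix
\[
A_\mu=U\diag(1+a_1,\dots,1+a_h,1,\dots,1)\,U^\dagger ,
\]
where $U$ is Haar random and the $a_i$ are drawn independently from $\mu$.
Half of the spectrum is left flat so that it can hide the other eigenvalues, one at a time.

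\begin{lem}\label{hide}
If $\mu_0$ and $\mu_1$ are supported on $|a|\le r/(8\sqrt n)$ and have the same moments of orders $1,\dots,K$, then
\[
\|\E\Poi(A_{\mu_0})-\E\Poi(A_{\mu_1})\|_1\le r\,2^{-K}.
\]
\end{lem}

\begin{proof}
First work in dimension $D=r-h+1\ge r/2$.
For $b\in\{0,1\}$ let $\Gamma_b=\E\Poi(I+a\ket v\bra v)$, where $a\sim\mu_b$ and $v$ is a uniformly random unit vector.
Summing over the number of copies gives
\[
\tr\big[\Poi(A)\Poi(A')\Poi(I)^{-1}\big]=\exp\big(\nu\tr[(A-I)(A'-I)]\big).
\]
For independent uniform $v,v'$ we have $\E|\langle v|v'\rangle|^{2k}=\binom{D+k-1}{k}^{-1}\le k!/D^k$.
Use the Cauchy--Schwarz inequality and expand the exponential.
Since $\nu/D\le16n/r^2$,
\[
\|\Gamma_0-\Gamma_1\|_1^2\le\tr\big[(\Gamma_0-\Gamma_1)^2\Poi(I)^{-1}\big]
\le\sum_{k>K}\Big(\frac\nu D\Big)^k\big(\E_{\mu_0}a^k-\E_{\mu_1}a^k\big)^2
\le4\sum_{k>K}4^{-k}.
\]
Hence $\|\Gamma_0-\Gamma_1\|_1\le2^{1-K}$.

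Now change the laws of $a_1,\dots,a_h$ from $\mu_0$ to $\mu_1$ one by one.
At step $i$, condition on the other $a_j$ and put $A'=\diag(1+a_j)_{j\le h,\,j\ne i}$.
Adjoining $\Poi(A')$ and shuffling all the copies is a channel that maps $\Poi(A)$ to $\Poi(A\oplus A')$.
Follow it by applying one Haar random unitary of $\Cb^r$ to every copy.
The resulting channel maps $\Gamma_0$ and $\Gamma_1$ to the states before and after step $i$.
So each of the $h\le r/2$ steps contributes at most $2^{1-K}$.
\end{proof}

\begin{lem}\label{moments}
Let $K\ge1$, $x\ge1$ and $0<\delta\le1/10$, and put $x_j=xj^2$ for $1\le j\le K$.
There are distributions $\mu_0$ on $\{0,x_1,\dots,x_K\}$ and $\mu_1$ on $\{0,\pm\delta,x_1,\dots,x_K\}$ with the same moments of orders $1,\dots,K$, such that $\mu_1(\delta),\mu_1(-\delta)\ge1/5$ and
\[
\sum_jx_j\,\mu_b(x_j)\le3\delta^2/x\qquad(b=0,1).
\]
\end{lem}

\begin{proof}
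Lagrange interpolation from the nodes $\pm\delta,x_1,\dots,x_K$ gives weights $w_y$ with $p(0)=\sum_yw_y\,p(y)$ for all polynomials $p$ of degree at most $K+1$.
Since $\sum_j\delta/x_j\le1/6$,
\[
w_{\pm\delta}=\frac12\prod_j\Big(1\mp\frac\delta{x_j}\Big)^{-1}\in[0.4,\,0.6].
\]
The other weights satisfy
\[
|w_{x_j}|=\frac{\delta^2}{x_j^2-\delta^2}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}
=\frac{\delta^2}{x_j^2-\delta^2}\cdot\frac{2(K!)^2}{(K-j)!\,(K+j)!}\le\frac{3\delta^2}{x_j^2}.
\]
Give $\mu_1$ the mass $w_y/2$ at each node with $w_y>0$, and give $\mu_0$ the mass $|w_y|/2$ at each node with $w_y<0$.
Both totals are below $1$, and the remaining mass is placed at $0$.
The moments agree because $\sum_yw_yy^k=0$ for $1\le k\le K$.
Finally, $\sum_jx_j|w_{x_j}|/2\le\frac{3\delta^2}{2x}\sum_jj^{-2}\le3\delta^2/x$.
\end{proof}

\begin{thm}\label{lower}
For all $d\ge2$, $1\le r\le d$, $m\ge1$ and $0<\eps\le\eps_0$,
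\[
N(d,r,m,\eps)=\Omega\left(\frac{r+L}{\eps^2}+\frac{(rL)^{2/3}}{\eps^{4/3}\ln^2(2r)}\right).
\]
\end{thm}

\begin{proof}
Put $\ell=\ln(2r)$ and $N_*=(rL)^{2/3}\eps^{-4/3}\ell^{-2}$.
We show that $n=\lfloor cN_*\rfloor$ copies are too few, where $c$ is a small absolute constant.
By \eqref{single} and Proposition~\ref{entropyterm}, we may assume $N_*\ge C_1(r+L)/\eps^2$, where $C_1\ge1$ is a large constant chosen after $c$.
Since $(rL)^{2/3}\le\min\{r,L\}^{1/3}(r+L)$, this makes $r$, $L$ and $n$ as large as we wish.
It also gives $N_*^3=r^2(L/\eps^2)^2\ell^{-6}\le r^2N_*^2\ell^{-6}$, and hence $n\le cr^2/\ell^6$.

Set
\[
K=\lceil\log_2(100r)\rceil,\qquad x=\frac{r}{8\sqrt n\,K^2},\qquad\delta=48\eps,\qquad\eta=\frac{150\,\delta^2}{x}.
\]
For small $c$ we have $x\ge1$, and for small $\eps_0$ we then have $\delta\le1/10$ and $\eta\le\eps$.
Take $\mu_0,\mu_1$ from Lemma~\ref{moments}, and let $\rho_b=A_{\mu_b}/\tr A_{\mu_b}$, a state on $\Cb^r\subseteq\Cb^d$.

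\emph{The two ensembles are indistinguishable.}
Because $\tr A_{\mu_b}\ge r/2$, the number of copies in $\Poi(A_{\mu_b})$ has mean at least $4n$.
It is therefore at least $n$ with probability at least $0.99$.
Keeping the first $n$ copies and using Lemma~\ref{hide}, we get
\begin{equation}\label{close}
\D\big(\E\rho_0^{\otimes n},\,\E\rho_1^{\otimes n}\big)\le0.03 .
\end{equation}

\emph{Their typical members are far apart.}
Call a draw \emph{good} if $\sum_{i:\,a_i\ge x}a_i\le r\eta$.
By Markov's inequality this has probability at least $0.99$ in either ensemble.
A good $\rho_0$ is a mixture in which $I/r$ has weight at least $1-\eta$, so $\D(\rho_0,I/r)\le\eps$.

With probability at least $0.98$, the draw for $\rho_1$ is good and each of $\delta,-\delta$ occurs at least $r/12$ times among the $a_i$.
Then $\tr A_{\mu_1}\le2r$.
Pairing the eigenvalues $(1\pm\delta)/\tr A_{\mu_1}$ gives
\[
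\D(\rho_1,I/r)\ge\frac12\cdot\frac r{12}\cdot\frac{2\delta}{2r}=2\eps .
\]
Such a $\rho_1$ is $\eps$-far from every good $\rho_0$.

\emph{The first ensemble can be imitated by $m$ states.}
For a good $\rho_0$, call an eigenvalue \emph{large} if it comes from an index with $a_i>0$.
These indices have $a_i\ge1$, so the large eigenvalues have total weight at most $2\eta$.
All other eigenvalues are at most $1/r$.
Let $\Gamma=\rho_0^{\otimes n}$, conditioned on a good draw.
Let $\Gamma'$ keep only the product eigenvectors with at most $k=1000\,n\eta$ large factors.
Markov's inequality gives $\|\Gamma-\Gamma'\|_1\le0.002$.
Also $\|\Gamma'\|\le r^{k-n}$, so $r^n\|\Gamma'\|_2^2\le r^k$.
Moreover,
\[
k\ln r=O\big(n^{3/2}\eps^2\ell^3/r\big)=O(c^{3/2}L),
\]
which is at most $L/2$ for small $c$.
Since $\ln m\ge L-1$ and $L$ is large, $r^k/m\le10^{-4}$.
Lemma~\ref{sample} now provides $m$ good states $\sigma_1,\dots,\sigma_m$ with
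\[
\D\Big(\frac1m\sum_i\sigma_i^{\otimes n},\ \E\Gamma\Big)\le0.01 .
\]

Let $\Pc=\{\sigma_1,\dots,\sigma_m\}$.
An $n$-copy tester for $\Pc$ would accept $\E\rho_0^{\otimes n}$ with probability at least $0.99\,(2/3-0.01)>0.64$.
It would accept $\E\rho_1^{\otimes n}$ with probability at most $1/3+0.02<0.36$.
This contradicts \eqref{close}.
\end{proof}

\section{Discussion}\label{sec5}

Theorems~\ref{upper} and~\ref{lower} together prove \eqref{main}.
If $L\le\sqrt r/\eps$ or $L\ge r^2\eps^2$, the first term dominates and
\[
N(d,r,m,\eps)=\Theta\big((r+L)/\eps^2\big).
\]
This covers every $m$ when $\eps\le1/\sqrt r$, and in particular every $m$ for pure states.
In the remaining range $\sqrt r/\eps<L<r^2\eps^2$, the two bounds differ by a factor of at most $O(\ln^2(2r))$.
We have not determined the logarithmic factor there.

Applied to Choi states, Theorem~\ref{upper} tests membership in a finite set of noisy channels of Kraus rank at most $r$, with respect to the trace distance of Choi states.
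For unitary channels this is the distance used in \cite{Xie}.
Our lower bounds do not carry over automatically, since a channel can be queried adaptively on inputs of the tester's choice.

We have counted only copies.
The measurement of Lemma~\ref{select} comes from a minimax argument, and we make no claim about its running time.
It would be useful to know for which structured sets it can be implemented efficiently, and how \eqref{main} changes when the copies must be measured one at a time.

\end{document}
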